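# Total Convexity, the Kadec-Klee Property and Reflexivity

Claude

*Autonomous unpublished manuscript*

We study the points at which a power $r>1$ of a strictly convex Kadec-Klee norm is totally convex. In a reflexive space total convexity holds outside a $\sigma$-porous set, which need not be empty. Our main result is the converse, for Banach spaces which have an equivalent locally uniformly convex norm and either have the separable complementation property or contain no copy of $\ell_1$. This class includes all weakly compactly generated spaces. Every nonreflexive space in the class has an equivalent strictly convex Kadec-Klee norm whose powers are totally convex only on a $\sigma$-porous set and uniformly convex only at the origin. In weakly compactly generated spaces containing $c_0$ or $\ell_1$, total convexity can be made to fail at every nonzero point.

*Keywords:* Bregman distance, total convexity, E-space, Kadec-Klee property, reflexivity, porous set

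## 1. Introduction

Throughout, $X\neq\{0\}$ is a real Banach space. For a continuous convex function $g:X\to\mathbb R$ and $x^*\in\partial g(x)$, put
$$D_g^{x^*}(y,x)=g(y)-g(x)-x^*(y-x).$$
The *Bregman distance*, defined through the right directional derivative $g^\circ$, is
$$D_g(y,x)=g(y)-g(x)-g^\circ(x,y-x)=\min_{x^*\in\partial g(x)}D_g^{x^*}(y,x).$$
As in [1], $g$ is *totally convex at $x$* if $\inf\{D_g(y,x):\|y-x\|=t\}>0$ for every $t>0$. The space $X$ is *locally totally convex* if $\|\cdot\|^2$ is totally convex at every point. A norm has the *Kadec-Klee property* if $x_k\rightharpoonup x$ (weak convergence) and $\|x_k\|\to\|x\|$ imply $x_k\to x$. We call an equivalent norm *admissible* if it is strictly convex and has the Kadec-Klee property. The *E-spaces* of Fan and Glicksberg [8] are the reflexive spaces endowed with an admissible norm.

Resmerita [12] proved that the norm of a locally totally convex space is admissible, and [12, Theorem 3.3] states that the converse holds in reflexive spaces. That converse needs a correction: it is true for smooth norms, but in general an exceptional set must be allowed (see Example 2.4). We show that this set is $\sigma$-porous. The same conclusion holds, without reflexivity, whenever all unit vectors are strongly exposed (see Corollary 2.3).

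Our main concern is to find the spaces in which the corrected theorem is valid, that is, in which the powers of every admissible norm are totally convex at most points. Suppose that $X$ has an equivalent locally uniformly convex norm, and that it either has the separable complementation property or contains no copy of $\ell_1$. We prove that the corrected theorem holds in $X$ *if and only if $X$ is reflexive* (see Theorem 4.1). In the nonreflexive case, the powers of some admissible norm are totally convex only on a $\sigma$-porous set. For weakly compactly generated Banach lattices, one nonzero point of total convexity for each admissible norm already forces reflexivity (see Corollary 4.2). For separable spaces, the statement of [12] restricted to smooth norms also characterizes reflexivity (see Corollary 4.3).

The closest earlier results belong to renorming theory. De Bernardi and Somaglia [5] constructed, in every infinite dimensional separable space, a smooth admissible norm which fails to be locally uniformly convex at some point. In [6] they characterized reflexivity by the coincidence of two pointwise rotundity notions under all renormings, again by producing one bad point. Failure of rotundity properties on large sets was obtained by Morris [10] in separable spaces containing $c_0$, and in [4, Theorem 3.9] in all infinite dimensional separable spaces. Those two constructions give strict convexity, but do not provide the Kadec-Klee property. On $\ell_1$, where that property is automatic, relevant examples are [14, Example 2.2], [5, Example 2.5] and [4, Example 3.10]. The task in Section 3 is to destroy local uniform convexity at every point while keeping both strict convexity and the Kadec-Klee property, which cannot be done in a reflexive space.

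## 2. Points of total convexity

For a continuous convex function $g:X\to\mathbb R$, let
$$\Delta_g(y,x)=g(x)+g(y)-2g\Big(\frac{x+y}{2}\Big).$$
Convexity gives $0\le\Delta_g(y,x)\le D_g(y,x)\le D^{x^*}_g(y,x)$ for $x^*\in\partial g(x)$. Denote by $T(g)$ the set of points at which $g$ is totally convex. Replacing $D_g$ by $\Delta_g$ in the definition gives the set $U(g)$ of points at which $g$ is *uniformly convex*. Let $S(g)$ be the set of points $x$ having some $x^*\in\partial g(x)$ such that $\inf\{D^{x^*}_g(y,x):\|y-x\|=t\}>0$ for all $t>0$. Then
$$U(g)\subseteq T(g)\subseteq S(g).$$
All three quantities are nondecreasing as $y$ moves away from $x$ along a ray. Hence $\|y-x\|=t$ may be replaced by $\|y-x\|\ge t$, and each property says that $y_n\to x$ whenever the corresponding quantity tends to zero along $(y_n)$.

A set $A\subseteq X$ is *porous* if for each $x\in A$ there is $c>0$ such that, for all small $t>0$, some open ball $B(z,ct)$ with $\|z-x\|\le t$ misses $A$. A countable union of porous sets is *$\sigma$-porous*. Such a set is of the first category. These notions do not change under equivalent renorming.

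Total and uniform convexity agree at points of Fréchet differentiability [2, Proposition 2.3]. The next result needs no differentiability.

**Theorem 2.1.** *For every continuous convex function $g$ on a Banach space, the set $S(g)\setminus U(g)$ is $\sigma$-porous.*

**Proof.** For positive rationals $\varepsilon,\eta$, let $A_{\varepsilon,\eta}$ consist of the points $x$ such that

(a) $\inf\{\Delta_g(y,x):\|y-x\|=2\varepsilon\}=0$;

(b) for some $x^*\in\partial g(x)$, we have $D_g^{x^*}(y,x)\ge\eta$ whenever $\|y-x\|\ge\varepsilon$.

These sets cover $S(g)\setminus U(g)$. We show that each is porous.

Fix $x\in A_{\varepsilon,\eta}$. Let $L>0$ be a Lipschitz constant for $g$ on a ball $B(x,\delta)$, and put $c=\min\{\varepsilon,\eta/(8L)\}$. Take $0<t<\min\{1/4,\delta/(3\varepsilon)\}$. By (a), there is $y$ with $\|y-x\|=2\varepsilon$ and $\Delta_g(y,x)<t\eta/4$. Put $z=(1-t)x+ty$. The function
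$$\theta(s)=(1-s)g(x)+sg(y)-g((1-s)x+sy)$$
is concave and nonnegative on $[0,1]$. Thus $\theta(t)\le2\theta(1/2)=\Delta_g(y,x)$, and
$$g(z)\ge(1-t)g(x)+tg(y)-t\eta/4. \tag{1}$$

Let $w\in B(z,ct)\subseteq B(x,\delta)$ and $w^*\in\partial g(w)$. The affine function $\ell=g(w)+w^*(\cdot-w)$ satisfies $\ell\le g$ and $\ell(z)\ge g(z)-2Lct\ge g(z)-t\eta/4$. By (1),
$$t\ell(y)=\ell(z)-(1-t)\ell(x)\ge tg(y)-t\eta/2.$$
Therefore $D_g^{w^*}(y,w)\le\eta/2$, although $\|y-w\|\ge2\varepsilon-3\varepsilon t>\varepsilon$. As $w^*$ was arbitrary, (b) fails at $w$. So $B(z,ct)$ misses $A_{\varepsilon,\eta}$, while $\|z-x\|=2\varepsilon t$. □

For a unit vector $x$, let $J(x)=\{f\in X^*:\|f\|=f(x)=1\}$. A functional $f\in J(x)$ *strongly exposes* $x$ if $\|y_n\|\to1$ and $f(y_n)\to1$ imply $y_n\to x$. The following lemma is a pointwise form of the argument in [12, Theorem 3.1].

**Lemma 2.2.** *Let $g=\|\cdot\|^r$ with $r>1$. The sets $U(g)$, $T(g)$, $S(g)$ contain $0$, are invariant under multiplication by nonzero scalars, and do not depend on $r$. If $\|x\|=1$, then:*

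(i) *$x\in U(g)$ if and only if $\|y_n\|\to1$ and $\|x+y_n\|\to2$ imply $y_n\to x$;*

(ii) *$x\in T(g)$ if and only if $\|y_n\|\to1$ and $\max_{f\in J(x)}f(y_n)\to1$ imply $y_n\to x$;*

(iii) *$x\in S(g)$ if and only if some $f\in J(x)$ strongly exposes $x$.*

*In particular, $x\notin T(g)$ if some $f\in J(x)$ does not strongly expose $x$.*

**Proof.** The assertions about $0$ and scalars follow from homogeneity. For $\|x\|=1$ and $s=\|y\|$,
$$\Delta_g(y,x)\ge1+s^r-2\Big(\frac{1+s}{2}\Big)^r.$$
The right side decreases on $[0,1]$, increases on $[1,\infty)$ and vanishes only at $1$. So $\|y_n\|\to1$ whenever one of the three quantities tends to zero along $(y_n)$. This gives (i). For (ii) and (iii), use also $\partial g(x)=rJ(x)$ and $D_g^{rf}(y,x)=\|y\|^r-1-r(f(y)-1)$. None of the resulting conditions involves $r$. □

**Corollary 2.3.** *Let $r>1$.*

(i) *If every unit vector of $X$ is strongly exposed, then $\|\cdot\|^r$ is uniformly convex, and hence totally convex, at each point outside a $\sigma$-porous set. This applies to all E-spaces and to all locally totally convex spaces.*

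(ii) *If $X$ is an E-space, then $\|\cdot\|^r$ is totally convex at every unit vector $x$ for which $J(x)$ is norm compact. In particular, smooth E-spaces are locally totally convex.*

**Proof.** Recall from [8] that in an E-space every $f\in J(x)$ strongly exposes $x$. Indeed, if $\|y_n\|\to1$ and $f(y_n)\to1$, strict convexity makes $x$ the only weak cluster point of $(y_n)$. Reflexivity gives $y_n\rightharpoonup x$, and the Kadec-Klee property gives $y_n\to x$. Now (i) follows from Theorem 2.1 and Lemma 2.2.

For (ii), let $\|y_n\|\to1$ and $f_n(y_n)\to1$ with $f_n\in J(x)$. Every subsequence has a further subsequence along which $f_n\to f\in J(x)$ in norm. Along it $f(y_n)\to1$, so $y_n\to x$. □

A norm of the kind considered by Smith [13] shows why an exceptional set is needed.

**Example 2.4.** On $\mathbb R\times\ell_2$ let
$$\|(t,u)\|=\|u\|_2+\Big(t^2+\sum_n n^{-2}u_n^2\Big)^{1/2}.$$
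The second summand is a strictly convex, weakly sequentially continuous norm, so this is an E-space. The functionals $f_n(t,u)=t+u_n$ belong to $J(x)$ for $x=(1,0)$. The vectors $y_n=(0,e_n)$ satisfy $\|y_n\|=1+1/n$ and $f_n(y_n)=1$. By Lemma 2.2, $\|\cdot\|^r$ is not totally convex at $x$. In the proof of [12, Theorem 3.3], the subgradient representing $D_g(y,x)$ depends on $y$, whereas the estimate applied to it holds for a fixed subgradient.

## 3. Admissible norms in nonreflexive spaces

We shall often use the following observation. Suppose that $F=\sum_mF_m$ is a finite-valued sum of nonnegative functions, lower semicontinuous for some topology in which $x_k\to x$. Then
$$F(x_k)\to F(x)\quad\Longrightarrow\quad F_m(x_k)\to F_m(x)\ \text{ for every }m, \tag{2}$$
because both $F_m$ and $F-F_m$ are lower semicontinuous.

Two of our norms are built from sublinear functions which are small on a sequence $(s_n)$ but not on $(-s_n)$. The first lemma restores symmetry.

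**Lemma 3.1.** *Let $p:X\to[0,\infty)$ be continuous and sublinear, and let $\varphi\in X^*$. Assume that*

(a) *$p(x)+p(-x)+|\varphi(x)|\ge c\|x\|$ for some $c>0$ and all $x$;*

(b) *if $x,y\ne0$ and $p(x+y)=p(x)+p(y)$, then $y$ is a positive multiple of $x$;*

(c) *if $x_k\rightharpoonup x$ and $p(x_k)\to p(x)$, then $x_k\to x$.*

*Put $q=p+\varphi$. Then $N(x)=\max\{q(x),q(-x)\}$ is an admissible norm.*

**Proof.** The function $N$ is continuous, even and sublinear. Since $N(x)\ge|\varphi(x)|$ and $2N(x)\ge p(x)+p(-x)$, it is an equivalent norm.

Suppose $N(x+y)=N(x)+N(y)$. After changing both signs if necessary, $N(x+y)=q(x+y)$. Then $q(x+y)=q(x)+q(y)$, and (b) gives strict convexity.

Suppose $x_k\rightharpoonup x$ and $N(x_k)\to N(x)$. We may assume $N(x)=q(x)$. Then $\limsup q(x_k)\le q(x)$. Weak lower semicontinuity yields $p(x_k)\to p(x)$, and (c) applies. □

The next lemma is a renorming relative to a norming subspace, of the type studied in [3] and [11]. We give a direct proof.

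**Lemma 3.2.** *Let $X$ be locally uniformly convex, $e\in X^{**}\setminus X$ and $\tau=\sigma(X,\ker e)$. There is an equivalent, strictly convex, $\tau$-lower semicontinuous norm $|\cdot|$ on $X$ such that*
$$x_k\overset{\tau}{\to}x\ \text{ and }\ |x_k|\to|x|\quad\Longrightarrow\quad|x_k-x|\to0. \tag{3}$$

**Proof.** First, for $x\in X$ and $z_k\in X^{**}$,
$$\|z_k\|\to\|x\|\ \text{ and }\ \|x+z_k\|\to2\|x\|\quad\Longrightarrow\quad\|z_k-x\|\to0. \tag{4}$$
To see this, let $\|x\|=1$ and $\varepsilon>0$. Choose $\delta>0$ such that $y\in B_X$ and $\|x+y\|>2-\delta$ imply $\|y-x\|\le\varepsilon$. By Goldstine's theorem and weak\* lower semicontinuity of the norm, the same implication holds for $y\in B_{X^{**}}$. Normalization gives (4).

Choose $\varphi\in X^*$ with $e(\varphi)=1$. The map $x\mapsto x-\varphi(x)e$ is $\tau$-to-weak\* continuous, since $f-e(f)\varphi\in\ker e$ for all $f\in X^*$. It is an isomorphic embedding, since $X\oplus\mathbb Re$ is a topological direct sum. Define
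$$G_a(x)=\|x+(a-\varphi(x))e\|\quad(a\in\mathbb R),\qquad G=\sum_{a\in\mathbb Q}w_aG_a^2,$$
where $w_a=w_{-a}>0$ and $\sum w_a(1+a^2)<\infty$. The function $G$ is even, convex, continuous, coercive and $\tau$-lower semicontinuous. Hence $\{G\le G(0)+1\}$ is the unit ball of an equivalent $\tau$-lower semicontinuous norm $|\cdot|$. Its unit sphere is $\Sigma=\{G=G(0)+1\}$. Note that $|G_a-G_b|\le\|e\|\,|a-b|$.

If $x$, $y$ and $(x+y)/2$ lie in $\Sigma$, equality holds in the midpoint inequality for each $G_a^2$ with $a\in\mathbb Q$. Thus $G_a(x)=G_a(y)=G_a((x+y)/2)$ for rational $a$, and therefore for all real $a$. Take $a=\varphi(x)$. By (4), $y+(a-\varphi(y))e=x$, so $y=x$. This proves strict convexity.

If $x_k,x\in\Sigma$ and $x_k\overset{\tau}{\to}x$, then (2) gives $G_a(x_k)\to G_a(x)$ for rational $a$, and therefore for all real $a$. For $a=\varphi(x)$, the vectors $z_k=x_k+(a-\varphi(x_k))e$ converge weak\* to $x$, and $\|z_k\|\to\|x\|$. It follows that $\|x+z_k\|\to2\|x\|$. By (4), $z_k\to x$ in norm, so $x_k\to x$. Normalization gives (3). □

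Suppose now that $X$ is locally uniformly convex and not weakly sequentially complete. Choose a sequence $(s_n)$ in $X$ which converges weak\* to some $e\in X^{**}\setminus X$, and $\varphi\in X^*$ with $e(\varphi)=1$. Discarding finitely many terms and rescaling, we arrange that $\varphi(s_n)=1$ for all $n$. Take $\tau$ and $|\cdot|$ from Lemma 3.2. The sequence $(s_n)$ is bounded and $s_n\overset{\tau}{\to}0$. Put
$$P=\Big\{\sum_na_ns_n:a\in\ell_1,\ a\ge0\Big\},\qquad d(x)=\inf_{v\in P}|x-v|.$$
As $P$ is a convex cone, $d$ is continuous and sublinear.

**Lemma 3.3.** *The infimum defining $d$ is attained, and:*

(i) *$d(x+ts_n)\to d(x)$ for all $x\in X$ and $t\ge0$;*

(ii) *if $x_k\rightharpoonup x$ and $d(x_k)\to d(x)$, then $x_k\to x$;*

(iii) *$d(x)+|\varphi(x)|\ge c|x|$ for some $c>0$ and all $x$.*

**Proof.** If $v=\sum a_ns_n$ with $a\ge0$, then $\varphi(v)=\|a\|_1$. Thus a bounded sequence $v_k=\sum_na_n^ks_n$ in $P$ has a subsequence whose coefficients $a^k\geq 0$ converge in $\sigma(\ell_1,c_0)$ to some $a\ge0$. For $f\in\ker e$ we have $(f(s_n))\in c_0$. So, along this subsequence,
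$$v_k\overset{\tau}{\to}v=\sum_na_ns_n\in P. \tag{5}$$
Applying this to a minimizing sequence, and using the $\tau$-lower semicontinuity of $|\cdot|$, shows that the infimum is attained.

Let $(x_k)$ be bounded, $x_k\overset{\tau}{\to}x$, and let $v_k\in P$ be nearest to $x_k$. Every subsequence has a further subsequence satisfying (5), along which
$$d(x)\le|x-v|\le\liminf|x_k-v_k|=\liminf d(x_k). \tag{6}$$
Since $d(x+ts_n)\le d(x)$, this proves (i).

Under the hypotheses of (ii), (6) gives $|x_k-v_k|\to|x-v|$ along such a subsequence. By (3), $x_k-v_k\to x-v$ in norm. Weak convergence gives $\varphi(x_k)\to\varphi(x)$, so
$$\|a^k\|_1=\varphi(v_k)\to\varphi(v)=\|a\|_1.$$
In $\ell_1$, coordinatewise convergence together with convergence of norms implies norm convergence. Hence $v_k\to v$ and $x_k\to x$ in norm. As the initial subsequence was arbitrary, (ii) follows.

Finally, let $M=\sup|s_n|$, let $C$ be the norm of $\varphi$ with respect to $|\cdot|$, and let $v\in P$ be nearest to $x$. Then
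$$|x|\le d(x)+M\varphi(v)\le(1+MC)d(x)+M|\varphi(x)|,$$
which gives (iii). □

**Theorem 3.4.** *Suppose that $X$ has an equivalent locally uniformly convex norm and is not weakly sequentially complete. There are an admissible norm $N$ and a sequence $(u_n)$ with no weakly convergent subsequence such that*
$$\lim_{n\to\infty}\max\{N(x+u_n),N(x-u_n)\}=N(x)+1\quad\text{for every }x\in X. \tag{7}$$
*For every $r>1$, we have $U(N^r)=\{0\}$, and the sets $T(N^r)\subseteq S(N^r)$ are $\sigma$-porous.*

**Proof.** Keep the preceding notation and let $Z$ be the closed span of $(s_n)$. Since $e\notin X$, the subspace $\ker e$ separates the points of $X$. As $Z$ is separable, a bounded sequence $(f_j)$ in $\ker e$ separates the points of $Z$. The operator $A:X\to\ell_2$, $Ax=(2^{-j}f_j(x))_j$, is injective on $Z$, and $\|As_n\|_2\to0$. Define the continuous sublinear function
$$p(x)=\big(d(x)^2+\|Ax\|_2^2\big)^{1/2}.$$
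It vanishes only at $0$. By Lemma 3.3(i),
$$p(x+ts_n)\to p(x)\qquad(x\in X,\ t\ge0). \tag{8}$$

Choose $\lambda>0$ with $p(-s_n)\le2\lambda$ for all $n$. We apply Lemma 3.1 to $p$ and $\lambda\varphi$. Conditions (a) and (c) follow from Lemma 3.3 and (2).

For (b), let $x,y\neq0$ and $p(x+y)=p(x)+p(y)$. Sublinearity implies $p(\alpha x+\beta y)=\alpha p(x)+\beta p(y)$ for $\alpha,\beta\ge0$, so we may assume $p(x)=p(y)=1$. The unit vectors $\xi=(d(x),Ax)$ and $\zeta=(d(y),Ay)$ of the Hilbert space $\mathbb R\times\ell_2$ satisfy $2=p(x+y)\le\|\xi+\zeta\|$. Consequently,
$$Ax=Ay,\qquad d(x)=d(y)=\tfrac12d(x+y).$$
Let $v,v'\in P$ be nearest to $x,y$. Then $|x-v|=|y-v'|=d(x)$ and $|(x-v)+(y-v')|\ge2d(x)$. Strict convexity gives $x-v=y-v'$. Thus $x-y\in Z\cap\ker A=\{0\}$, which proves (b).

Let $N$ be the admissible norm obtained from $q=p+\lambda\varphi$, and put $u_n=s_n/\lambda$. This sequence has no weakly convergent subsequence, since its weak\* limit lies outside $X$. By (8), $q(u_n)\to1$, while $q(-u_n)\le1$ by the choice of $\lambda$. So $N(u_n)\to1$. If $N(x)=q(x)$, then (8) gives
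$$N(x)+N(u_n)\ge N(x+u_n)\ge p(x+u_n)+\lambda\varphi(x)+1\to N(x)+1.$$
Thus $N(x+u_n)\to N(x)+1$. For every vector, this applies to it or to its negative, which proves (7). By Lemma 2.2, it also shows that $U(N^r)=\{0\}$. Theorem 2.1 gives the last assertion. □

In the presence of $\ell_1$ or $c_0$, the remaining nonzero points of total convexity can be removed, under the assumptions below. The first construction adapts the norm on $\ell_1$ from [14, Example 2.2] and [5, Example 2.5] to a copy of $\ell_1$ which need not be complemented.

**Theorem 3.5.** *Suppose that $Z\subseteq X$ is isomorphic to $\ell_1$ and that $X/Z$ has an admissible norm. Then $X$ has an admissible norm $N$ for which every unit vector $x$ has some $f\in J(x)$ that does not strongly expose it. In particular, $T(N^r)=\{0\}$ for all $r>1$.*

**Proof.** Let $(s_n)\subseteq B_X$ be a basis of $Z$ equivalent to the unit vector basis of $\ell_1$. By the Hahn-Banach theorem there is $C$ such that each element of $B_{\ell_\infty}$ has the form $(f(s_n))$ with $\|f\|\le C$. The set
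$$K=\{f\in X^*:\|f\|\le C,\ |f(s_n)|=1\text{ for all }n\}$$
is symmetric and weak\* compact. The seminorm $N_0(x)=\max_{f\in K}f(x)$ satisfies $N_0(\sum a_ns_n)=\|a\|_1$.

Choose $f_j$ with $\|f_j\|\le C$ and $f_j(s_n)=\delta_{jn}$. Let $Q:X\to X/Z$ be the quotient map and $|\cdot|$ an admissible norm on $X/Z$. Put
$$\rho(x)=\Big(|Qx|^2+\sum_j4^{-j}f_j(x)^2\Big)^{1/2},\qquad N=N_0+\rho.$$
For $z\in Z$ we have $\|x\|\le\|x-z\|+N_0(z)\le(1+C)\|x-z\|+N_0(x)$. Taking the infimum over $z$ shows that $N$ is an equivalent norm. It is strictly convex because $\rho$ is a strictly convex norm.

If $x_k\rightharpoonup x$ and $N(x_k)\to N(x)$, two applications of (2) give $|Qx_k|\to|Qx|$, so $Qx_k\to Qx$. There are therefore $z_k\in Z$ with $\|x_k-x-z_k\|\to0$. The sequence $(z_k)$ is weakly null, hence norm null by Schur's theorem. Thus $N$ is admissible.

Let $N(x)=1$. Choose $f'\in K$ with $f'(x)=N_0(x)$, and a linear functional $f''\le\rho$ with $f''(x)=\rho(x)$. Then $f=f'+f''\in J(x)$. The vectors $y_n=f'(s_n)s_n$ satisfy $N_0(y_n)=f'(y_n)=1$ and $\rho(y_n)=2^{-n}$. So $N(y_n)\to1$ and $f(y_n)\to1$, but $(y_n)$ does not converge. □

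**Theorem 3.6.** *The conclusion of Theorem 3.5 also holds if $X$ has an admissible norm and contains a complemented copy of $c_0$.*

**Proof.** Up to isomorphism, $X=c\oplus W$, where $c$ is the space of convergent sequences and $W$ has an admissible norm $|\cdot|$. For $x\in X$, write $x(j)$ for the coordinates of its first component, $x(\infty)$ for their limit, and $Qx$ for its second component. Define
$$\omega_m(x)=\max\{x(i)-x(j):m\le i\le j\le\infty\},\qquad\rho(x)=\Big(|Qx|^2+\sum_{j=1}^\infty4^{-j}x(j)^2\Big)^{1/2},$$
$$p=\rho+\sum_{m=1}^\infty2^{-m}\omega_m,\qquad\varphi(x)=x(\infty).$$
The maxima exist by compactness of $\mathbb N\cup\{\infty\}$.

Condition (a) of Lemma 3.1 holds since $|x(j)-x(\infty)|\le\omega_1(x)+\omega_1(-x)$. Condition (b) holds since $\rho$ is a strictly convex norm. For (c), let $x_k\rightharpoonup x$ and $p(x_k)\to p(x)$. By (2), $\omega_m(x_k)\to\omega_m(x)$ for each $m$, and $|Qx_k|\to|Qx|$, whence $Qx_k\to Qx$. Given $\varepsilon>0$, choose $m$ such that $x(j)$ oscillates by less than $\varepsilon$ on $m\le j\le\infty$. For large $k$ we have $\omega_m(x_k)<\varepsilon$, so
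$$x_k(m)-\varepsilon<x_k(j)<x_k(\infty)+\varepsilon\qquad(j\ge m).$$
Convergence at the indices $1,\dots,m,\infty$ now gives $\limsup_k\sup_j|x_k(j)-x(j)|\le2\varepsilon$. This proves (c). Let $q$ and $N$ be as in Lemma 3.1.

Let $s_n\in c$ be $0$ at the indices $j<n$ and $1$ at the others. Then $\rho(s_n)\to0$, $\omega_m(s_n)=0$ and $\omega_m(-s_n)\le1$. Hence $N(s_n)\to1$.

Fix $x$ with $N(x)=1$. Call $x$ *high* if $x(j)>x(\infty)$ for all large finite $j$. The vectors $x$ and $-x$ cannot both be high. Replacing $x$ by $-x$ if necessary, we may assume that $q(x)=1$, and that either $x$ is not high or $q(-x)<1$. Choose a linear functional $f'\le\rho$ with $f'(x)=\rho(x)$. For any pairs $(i_m,j_m)$ attaining $\omega_m(x)$, the functional
$$f(y)=f'(y)+\varphi(y)+\sum_m2^{-m}\big(y(i_m)-y(j_m)\big)$$
satisfies $f\le q\le N$ and $f(x)=1$. So $f\in J(x)$. It remains to choose the pairs.

*Case 1: $x$ is not high.* An optimal pair $(i,\infty)$ with $i$ finite can be replaced by $(i,j)$, where $i<j<\infty$ and $x(j)\le x(\infty)$. The pair $(\infty,\infty)$ can be replaced by $(m,m)$. So we can take all $i_m,j_m$ finite. Dominated convergence gives $f(s_n)\to1$. Since $(s_n)$ does not converge, $f$ does not strongly expose $x$.

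*Case 2: $x$ is high and $q(-x)<1$.* Let $x(j)>x(\infty)$ for all finite $j\ge m_0$, and put
$$\mu_m=\max_{m\le i\le\infty}x(i)-x(\infty).$$
This maximum is attained at a finite index. Also $\mu_m\le\omega_m(x)$, with equality for $m\ge m_0$. When equality holds, choose an optimal pair with $i_m<j_m=\infty$. For the finitely many other $m$, every optimal pair is finite. Choose $t>0$ such that $\mu_m+t\le\omega_m(x)$ for those other $m$, and put $y_n=x-ts_n$. Since $q$ is Lipschitz and $q(-x)<q(x)=1$, we may decrease $t$ so that $N(y_n)=q(y_n)\ge1/2$ for all $n$.

For $i\le j$, the difference $y_n(i)-y_n(j)$ equals $x(i)-x(j)+t$ if $i<n\le j$, and equals $x(i)-x(j)$ otherwise. Hence, for $n\ge m_0$,
$$\omega_m(y_n)\le\max\{\omega_m(x),\mu_m+t\}.$$
For each fixed $m$, the pair $(i_m,j_m)$ attains this bound when $n$ is large. Moreover, $0\le\rho(y_n)-f'(y_n)\le2t\rho(s_n)\to0$. By dominated convergence, $N(y_n)-f(y_n)\to0$. The unit vectors $z_n=y_n/N(y_n)$ thus satisfy $f(z_n)\to1$. They do not converge to $x$, because $\liminf_n\,(z_n(n-1)-z_n(n))>0$. □

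## 4. Total convexity and reflexivity

A Banach space has the *separable complementation property* if every separable subspace lies in a complemented separable subspace. Weakly compactly generated spaces, and in particular separable spaces and reflexive spaces, have this property and admit equivalent locally uniformly convex norms (see [7]). We can now prove the main result.

**Theorem 4.1.** *Let $r>1$. Suppose that $X$ has an equivalent locally uniformly convex norm, and that it either has the separable complementation property or contains no copy of $\ell_1$. The following statements are equivalent:*

(i) *$X$ is reflexive;*

(ii) *for every admissible norm $N$, the function $N^r$ is totally convex at each point outside a $\sigma$-porous set;*

(iii) *for every admissible norm $N$, the set of points at which $N^r$ is totally convex is not $\sigma$-porous;*

(iv) *for every admissible norm $N$, the function $N^r$ is uniformly convex at some nonzero point.*

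**Proof.** Corollary 2.3 and Baire's theorem give (i) ⇒ (ii) ⇒ (iii) and (i) ⇒ (iv).

Suppose that $X$ is not reflexive. If it is not weakly sequentially complete, Theorem 3.4 shows that (iii) and (iv) fail. Otherwise, by the Eberlein-Šmulian theorem, some bounded sequence has no weakly Cauchy subsequence. Rosenthal's $\ell_1$ theorem (see [9]) then provides a subspace $Z$ isomorphic to $\ell_1$. By hypothesis, $X=Z_1\oplus W$ with $Z_1$ separable and $Z\subseteq Z_1$. Both summands of $X/Z\cong(Z_1/Z)\oplus W$ have equivalent locally uniformly convex norms, so $X/Z$ has an admissible norm. By Theorem 3.5, (iii) and (iv) fail again. □

The first hypothesis of Theorem 4.1 excludes only spaces which have no equivalent locally totally convex norm. Indeed, for such a norm every unit vector is strongly exposed, and a space whose unit vectors are all denting points of the ball has an equivalent locally uniformly convex norm [14].

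**Corollary 4.2.** *Let $r>1$ and let $X$ be weakly compactly generated.*

(i) *If $X$ contains a copy of $c_0$ or $\ell_1$, it has an admissible norm $N$ such that $N^r$ is totally convex only at the origin.*

(ii) *If $X$ is a Banach lattice or has an unconditional basis, then it is reflexive if and only if, for every admissible norm $N$, the function $N^r$ is totally convex at some nonzero point.*

**Proof.** For $\ell_1$, apply Theorem 3.5 as above. A copy of $c_0$ is complemented in every separable superspace by Sobczyk's theorem, and hence in $X$, so Theorem 3.6 applies. This proves (i). A nonreflexive space which is a Banach lattice or has an unconditional basis contains $c_0$ or $\ell_1$ (see [9]). Thus (ii) follows from (i) and Theorem 4.1. □

For smooth norms, the characterization needs no exceptional set.

**Corollary 4.3.** *A separable Banach space is reflexive if and only if it is locally totally convex under every smooth admissible norm.*

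**Proof.** Necessity is Corollary 2.3(ii). Let $X$ be separable and nonreflexive. By Theorem 3.4 or Theorem 3.5, there are an admissible norm $N$ with unit ball $B$, a unit vector $x$, a functional $f\in J(x)$ and vectors $y_n\in B$ such that $f(y_n)\to1$ and $y_n\not\to x$.

We use the standard smoothing by a compact ellipsoid. Let $R:\ell_2\to X$ be a compact operator with dense range, and let $E=R(B_{\ell_2})$. Then $B+E$ is the closed unit ball of an equivalent norm $N_1$. Its dual norm $N^*(\cdot)+\|R^*\cdot\|_2$ is strictly convex, so $N_1$ is smooth. A nonzero functional has at most one maximizer on $B$ and exactly one on $E$, so $N_1$ is strictly convex.

Suppose that $b_k+v_k\rightharpoonup z$, where $b_k\in B$, $v_k\in E$ and $N_1(z)=1$. Every subsequence has a further one along which $v_k\to v\in E$, and then $b_k\rightharpoonup z-v\in B$. We have $N(z-v)=1$, since otherwise $z$ would be interior to $B+E$. Hence $N(b_k)\to1$ and $b_k\to z-v$. Thus $N_1$ is admissible.

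Finally, let $v$ maximize $f$ on $E$. Then $f$ supports $B+E$ at $x+v$, and the sequence $(y_n+v)$ shows that its normalization does not strongly expose this point. By Lemma 2.2, $N_1^2$ is not totally convex at $x+v$. □

Two questions remain open. We do not know whether the first hypothesis of Theorem 4.1 suffices by itself; by Theorem 3.4, only weakly sequentially complete spaces are in doubt. Nor do we know whether the conclusion of Corollary 4.2(i) holds in every separable nonreflexive space.
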